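\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{\bm a}
\newcommand{\bu}{\bm u}
\newcommand{\bg}{\bm g}
\newcommand{\br}{\bm r}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bV}{\bm V}
\newcommand{\bQ}{\bm Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Regret Analysis of Online Topology Identification from Vector Autoregressive Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse causality graphs can be learned from streaming data by two online algorithms, TISO and TIRSO, due to Zaman, Lopez Ramos, Romero, and Beferull-Lozano. Their main guarantee is an $\mathcal O(\sqrt T)$ static regret relative to a batch group-lasso estimate. This paper proves it for both algorithms at once, from one elementary lemma about a single update and without invoking any other regret bound. The lemma also gives the logarithmic, dynamic, and steady-state bounds, with the original constants or smaller ones. Two counterexamples show that two of the original statements need a qualification. TISO must be restarted between windows, as the original proof tacitly assumes, and the finite-time logarithmic bound requires a cap on the first step sizes.
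\end{abstract}

\section{Introduction}\label{s:intro}

The network behind a multivariate time series can often be reconstructed by asking which components help to predict which others. This idea, due to Granger~\cite{granger}, is usually implemented with a vector autoregressive (VAR) model whose nonzero coefficient blocks are read as directed edges. If the graph is sparse and all the data are at hand, it can be estimated by the group lasso~\cite{bolstad}. If the data arrive as a stream, one wants an estimator that does a fixed amount of work per sample and loses little against the batch solution.

Zaman \emph{et al.}~\cite{zaman} proposed two such estimators, TISO and TIRSO. Their central result is that both have $\mathcal O(\sqrt T)$ static regret~\cite[Thms.~2, 3]{zaman}. The proof takes five lemmas and four appendices. It verifies a self-bounding inequality for each loss (for TIRSO, through range conditions and pseudo-inverses), bounds the hindsight solutions through sublevel sets, imports a regret bound for composite mirror descent~\cite[Cor.~5]{comid}, and assembles time windows that have separate comparators. Two further arguments give a logarithmic and a dynamic bound, the latter by way of~\cite{dixit}. Follow-up work on structural equation models~\cite{sem} and missing data~\cite{missing} concerns dynamic regret. We know of no later proof of the static bounds.

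The present paper replaces this machinery with one lemma. Because both losses are quadratic, the gradient at an iterate is the gradient at the comparator plus the Hessian times the error. The first part is bounded because the comparator is. The second is absorbed by the curvature term that the usual convexity step discards. What remains telescopes, and one comparator serves for every window.

The results are as follows. (R1) The main theorem, Theorem~\ref{th:main}, gives the $\mathcal O(\sqrt T)$ bound for both algorithms with explicit constants. Its entire proof is in Appendices~\ref{ap:lemma} and~\ref{ap:main}. (R2) The logarithmic, dynamic, and steady-state bounds follow from the same lemma in a few lines each. (R3) The asymptotic equivalence of the two hindsight problems is proved, including a uniformity step missing from~\cite{zaman}. (R4) Counterexamples show that the restart of TISO in Theorem~\ref{th:main} and the cap on the step size in Theorem~\ref{th:log} cannot simply be dropped.

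The ingredients are not new; the contribution is the short route through them. Telescoping squared distances goes back to~\cite{clw,zinkevich}, and its logarithmic version to~\cite{hak}. Part (i) of our lemma is the Euclidean progress inequality of~\cite{comid} with the curvature retained, and variants of parts (i) and (ii) appear in~\cite[Lemmas~6, 7]{zaman}. Measuring gradients at the comparator is familiar from stochastic gradient descent~\cite{needell}, and also underlies a recent regret bound of Gao \emph{et al.}\ discussed in~\cite[App.~H.2]{sakaue}. The dynamic bound uses the contraction argument of~\cite{mokhtari,dixit,ajalloeian,sem}. The first counterexample combines parameter drift in adaptive filters~\cite{sethares} with the failure of decreasing step sizes on unbounded domains~\cite{orabona}.

Secs.~\ref{s:prelim} and~\ref{s:alg} recall the problem and the algorithms, Sec.~\ref{s:theory} states the results, and Sec.~\ref{s:examples} gives the counterexamples. The proofs follow the concluding Sec.~\ref{s:concl}.

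\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\ba}_{\bH}^2=\ba^\top\bH\ba$, $\preceq$ for the semidefinite order, and $\dagger$ for the pseudo-inverse.

\section{Preliminaries}\label{s:prelim}

\subsection{Directed Causality Graphs}
The data are vectors $\by[t]\in\mathbb R^N$, $t\ge0$, on which no probabilistic assumption is made. Fix an order $P\ge1$ and a node $n$, and put
\[
y_t=y_n[t],\qquad \bg_t=\mathrm{vec}\big([\by[t-1],\ldots,\by[t-P]]^\top\big).
\]
A VAR model predicts $y_t$ by $\bg_t^\top\ba$. The vector $\ba\in\mathbb R^{NP}$ consists of $N$ blocks $\ba^{(n')}\in\mathbb R^P$, and a nonzero block $\ba^{(n')}$ represents an edge from $n'$ to $n$. The nodes are treated independently, so $n$ is omitted from the notation.

\subsection{Batch Estimation Criterion}
For $\lambda\ge0$, define
\[
\ell_t(\ba)=\tfrac12(y_t-\bg_t^\top\ba)^2,\qquad
\Omega(\ba)=\lambda\sum_{n'\ne n}\norm{\ba^{(n')}}.
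\]
The penalty $\Omega$ is a seminorm with $\Omega(\ba)\le\lambda\sqrt N\norm{\ba}$. The batch estimate $\ba^*[T]$ minimizes
\begin{equation}\label{eq:batch}
C_T=\frac1{T-P}\sum_{t=P}^{T-1}\ell_t+\Omega .
\end{equation}

\subsection{Background on Online Optimization}
An online algorithm produces $\ba_t$ before seeing the cost $h_t=f_t+\Omega$. Its static and dynamic regrets are
\begin{align*}
R_s[T]&=\textstyle\sum_{t=P}^T\,[h_t(\ba_t)-h_t(\bu)],\\
R_d[T]&=\textstyle\sum_{t=P}^T\,[h_t(\ba_t)-h_t(\ba_t^\circ)],
\end{align*}
where the hindsight solution $\bu$ minimizes $\sum_{t=P}^{T-1}h_t$ and $\ba_t^\circ$ minimizes $h_t$. The path length is $W[T]=\sum_{t=P+1}^T\norm{\ba_t^\circ-\ba_{t-1}^\circ}$.

\section{Online Topology Identification}\label{s:alg}

Both algorithms of~\cite{zaman} start at $\ba_P=\bm0$ and set $\ba_{t+1}=\ba_t^+$, where
\begin{equation}\label{eq:update}
\ba_t^+=\argmin_{\bm x}\;\alpha_t\Omega(\bm x)+\tfrac12\norm{\bm x-\ba_t+\alpha_t\nabla f_t(\ba_t)}^2
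\end{equation}
and $\alpha_t>0$ is the step size. This is a gradient step followed by group soft-thresholding.

\emph{TISO} takes $f_t=\ell_t$, so its hindsight solution is $\ba^*[T]$.

\emph{TIRSO} takes $f_t=\tilde\ell_t$, where
\[
\tilde\ell_t(\ba)=\mu\sum_{\tau=P}^t\gamma^{t-\tau}\ell_\tau(\ba)+\frac{\sigma_0^2}{2}\gamma^{t-P+1}\norm{\ba}^2,
\]
$\gamma\in(0,1)$, $\mu=1-\gamma$, and $\sigma_0\ge0$. The Hessian of $\tilde\ell_t$ is denoted by $\bm\Phi[t]$.\footnote{The last term of $\tilde\ell_t$ accounts for the initialization $\bm\Phi[P-1]=\sigma_0^2\bI$ in~\cite[Procedure~2]{zaman}. The analysis there is written for $\sigma_0=0$. We also allow $\sigma_0>0$, since otherwise $\bm\Phi[P]$ has rank at most one and A2 below forces $NP=1$.} The hindsight solution $\tilde\ba^*[T]$ minimizes $\tilde C_T$, which is~\eqref{eq:batch} with $\tilde\ell_t$ in place of $\ell_t$.

In either case, $f_t$ is a nonnegative quadratic with
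\[
\nabla f_t(\ba)=\bH_t\ba-\br_t .
\]
For TISO, $\bH_t=\bg_t\bg_t^\top$ and $\br_t=y_t\bg_t$. For TIRSO, $\bH_t=\bm\Phi[t]$ and $\br_t=\mu\sum_{\tau=P}^t\gamma^{t-\tau}y_\tau\bg_\tau$.

\section{Theoretical Results}\label{s:theory}

The assumptions are those of~\cite{zaman}.
\begin{enumerate}
\item[A1.] \emph{Bounded data:} $|y_{n'}[t]|^2\le B_y$ for all $n'$ and $t$.
\item[A2.] \emph{Lower curvature bound:} $\bm\Phi[t]\succeq\beta\bI$ for some $\beta>0$ and all $t\ge P$.
\item[A3.] \emph{Upper curvature bound:} $\bm\Phi[t]\preceq L\bI$ for all $t\ge P$.
\item[A4.] \emph{Excitation on average:} $\frac1{t-P}\sum_{\tau=P}^t\bg_\tau\bg_\tau^\top\succeq\beta\bI$ for some $\beta>0$ and all $t\ge T_0$, where $T_0>P$.
\end{enumerate}
TIRSO is analyzed under A1--A3. TISO is analyzed under A1 and A4, with $L:=PNB_y$. Define
\[
D=\frac{\sqrt{PN}B_y}{\beta},\qquad G=(L+\beta)D .
\]
Since $\norm{\bg_t}^2\le PNB_y$, both algorithms satisfy
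\begin{equation}\label{eq:basic}
\bm0\preceq\bH_t\preceq L\bI,\qquad \norm{\br_t}\le\beta D,\qquad \beta\le L .
\end{equation}
For TISO, the last inequality follows by letting $t\to\infty$ in A4. The constant $G$ is the gradient bound of~\cite{zaman}, and the radius used there is
\[
B_{\ba}=D+\sqrt{D^2+B_y/\beta}\;\ge\;2D .
\]

\subsection{Asymptotic Equivalence of the Hindsight Problems}
The first result shows that both algorithms compete, in the limit, against the batch criterion~\eqref{eq:batch}.

\begin{theorem}\label{th:equiv}
Under A1, the following hold as $T\to\infty$.
\begin{enumerate}
\item $C_T(\ba)-\tilde C_T(\ba)\to0$ for every $\ba$.
\item If $\sigma_0=0$ or A2 holds, then $\inf C_T-\inf\tilde C_T\to0$.
\item If A2 holds, then $\norm{\ba^*[T]-\tilde\ba^*[T]}\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:equiv}.\end{IEEEproof}

The case $\sigma_0=0$ is \cite[Thm.~1]{zaman}, where part 2 is deduced by applying part 1 at a point that moves with $T$. Appendix~\ref{ap:equiv} supplies the uniformity that this step needs. The regret bounds below do not use Theorem~\ref{th:equiv}.

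\subsection{Static Regret Analysis}
Fix an integer $t_0\ge P$. Window $0$ is $P\le t\le t_0$, and window $m\ge1$ is $t_02^{m-1}<t\le t_02^m$. The step size is constant on each window and of the order of the inverse square root of its length. That is, for some $c_1,c_2>0$,
\begin{equation}\label{eq:steps}
c_1\le\alpha_tL\sqrt t\le c_2\qquad\text{for all }t\ge P .
\end{equation}
As in the doubling trick~\cite{shalev}, TISO begins each window at $\bm0$. TIRSO runs without interruption.

\begin{theorem}[Main theorem]\label{th:main}
Run TISO under A1 and A4, or TIRSO under A1--A3, with the above schedule. Then, for all $T>T_0$ (TISO) or $T>P$ (TIRSO),
\begin{equation}\label{eq:main}
R_s[T]\le\Big(\frac{40}{c_1}+18c_2\Big)LD^2\sqrt T+K,
\end{equation}
where $K$ does not depend on $T$. If every step size is at most $1/(2L)$, then $K=0$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

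Since $2D\le B_{\ba}$, the regret is $\mathcal O(PNB_yB_{\ba}^2\sqrt T)$ for TISO and $\mathcal O(LB_{\ba}^2\sqrt T)$ for TIRSO, which are the bounds of~\cite[Thms.~2, 3]{zaman}. The statement for TISO there does not mention the restart, but its proof applies on each window a bound derived for a run that starts at $\bm0$. Sec.~\ref{s:restart} shows that the bound is false without the restart.

A faster decay of the step size gives TIRSO a logarithmic regret.

\begin{theorem}\label{th:log}
Under A1--A3, TIRSO with step sizes $\alpha_t=\min\{1/(\beta t),\,2/(L+\beta)\}$ satisfies, for all $T>P$,
\begin{equation}\label{eq:log}
R_s[T]\le\frac{G^2}{2\beta}\big(\log(T-P+1)+1\big)+\frac{\beta(P-1)}2D^2 .
\end{equation}
With $\alpha_t=1/(\beta t)$, it satisfies $R_s[T]\le\frac{G^2}{2\beta}\log T+\mathcal O(1)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:log}.\end{IEEEproof}

In~\cite[Thm.~4]{zaman}, inequality~\eqref{eq:log} is stated for $\alpha_t=1/(\beta t)$, with $B_{\ba}$ in place of $D$. The two step size rules agree for $t\ge(1+L/\beta)/2$. Sec.~\ref{s:cap} shows that the uncapped rule can violate that inequality.

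\subsection{Dynamic Regret Analysis of TIRSO}
With a constant step size, TIRSO tracks the moving minimizer $\ba_t^\circ$.

\begin{theorem}\label{th:dyn}
Under A1--A3, TIRSO with a constant step size $\alpha\in(0,2/(L+\beta)]$ satisfies
\[
R_d[T]\le\frac{G+\lambda\sqrt N}{\alpha\beta}\big(\norm{\ba_P^\circ}+W[T]\big).
\]
If, in addition, $\norm{\ba_t^\circ-\ba_{t-1}^\circ}\le\sigma$ for all $t>P$, then
\[
\limsup_{t\to\infty}\norm{\ba_t-\ba_t^\circ}\le\frac{\sigma}{\alpha\beta}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:dyn}.\end{IEEEproof}

Because $1/L\le2/(L+\beta)$, this contains~\cite[Thms.~5, 6]{zaman}.

\section{Counterexamples and Analysis}\label{s:examples}
This section justifies the two qualifications made above. No proof depends on it.

\subsection{TISO Without Restarts}\label{s:restart}
Take $N=2$, $P=n=1$, $\lambda=0$, $t_0=2$, and step size $2^{-m/2}/4$ on window $m$. Let $\by[0]=\by[1]=\by[2]=\bm0$ and, for $k\ge2$,
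\[
\by[2k-1]=[0,x_k]^\top,\qquad \by[2k]=[v_k,0]^\top .
\]
Without restarts, the iterate always has the form $[0,w]^\top$. Odd times produce no loss and no update, and time $2k$ replaces $w$ with $w+\alpha_{2k}(v_k-wx_k)x_k$.

The data are built in cycles of seven windows, starting at $m=1,8,15,\ldots$ Let $\alpha$ be the step size of window $m$, and let $J=2^{m-1}$ be its number of even times. Throughout, $w\ge0$, and $\alpha J\to\infty$ as $m\to\infty$.
\begin{itemize}
\item On window $m$, set $v_k=1$ and $x_k=1/(2+2w)$. Each update raises $w$ by at least $\alpha x_k/2$, and hence raises $(1+w)^2$ by at least $\alpha/2$. At the end of the window, $w^2\ge(1-o(1))\alpha J/2$.
\item On the next five windows, set $v_k=x_k=0$.
\item On window $m+6$, set $v_k=0$ and $x_k=1$. The step size is now $\alpha/8$, so the loss on this window is
\[
\frac{w^2}2\sum_{j=0}^{64J-1}\Big(1-\frac\alpha8\Big)^{2j}\ge(1-o(1))J .
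\]
\end{itemize}
A1 holds with $B_y=1$. The matrix $\sum_\tau\bg_\tau\bg_\tau^\top$ is diagonal, and each cycle adds at least $J$ to both diagonal entries, so A4 holds with $\beta=2^{-15}$.

The zero vector loses only $J/2$ per cycle, and a cycle ends at $T=256J$. The hindsight solution does at least as well as $\bm0$ over $t<T$, and its cost at time $T$ is bounded by Lemma~\ref{lem}(iii). Hence $R_s[T]>T/1000$ at the end of every sufficiently late cycle.

For each such $T$, the costs of the iterates are continuous in $\lambda$, so the same holds on the same data for all small enough $\lambda>0$. The bound of~\cite[Thm.~2]{zaman}, which does not involve $\lambda$, therefore fails without restarts.

\subsection{TIRSO With Uncapped Steps}\label{s:cap}
Take $N=P=1$, $\gamma=1/2$, $\sigma_0=0$, $y[0]=\epsilon\in(0,1)$, and $y[t]=1$ for $t\ge1$. Then $\Phi[1]=\epsilon^2/2$ and $\Phi[t]\in[1/2,1]$ for $t\ge2$. Thus A1--A3 hold with $B_y=L=1$ and $\beta=\epsilon^2/2$.

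With $\alpha_t=1/(\beta t)$, one finds $a_2=1/\epsilon$. As $\epsilon\to0$, the next two updates give $|a_3|\asymp\epsilon^{-3}$ and $|a_4|\asymp\epsilon^{-5}$. The hindsight solution has cost $\mathcal O(D^2)=\mathcal O(\epsilon^{-4})$, so $R_s[4]\asymp\epsilon^{-10}$. The bound claimed in~\cite[Thm.~4]{zaman} is only $\mathcal O(\epsilon^{-6})$.

\section{Conclusions}\label{s:concl}
The static and dynamic guarantees of TISO and TIRSO all follow from the optimality condition of one proximal step and the fact that the losses are quadratic. The short proof also shows where the restart of TISO and the cap on the step size are used. We have not determined whether TISO without restarts admits a sublinear bound when $\lambda>0$ is fixed and the constant may depend on it.

\begin{thebibliography}{99}
\bibitem{granger} C. W. J. Granger, ``Investigating causal relations by econometric models and cross-spectral methods,'' \emph{Econometrica}, vol.~37, 1969.
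\bibitem{bolstad} A. Bolstad, B. D. Van Veen, and R. Nowak, ``Causal network inference via group sparse regularization,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{zaman} B. Zaman, L. M. Lopez Ramos, D. Romero, and B. Beferull-Lozano, ``Online topology identification from vector autoregressive time series,'' arXiv:1904.01864, 2019.
\bibitem{comid} J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, ``Composite objective mirror descent,'' in \emph{Proc. COLT}, 2010.
\bibitem{dixit} R. Dixit, A. S. Bedi, R. Tripathi, and K. Rajawat, ``Online learning with inexact proximal online gradient descent algorithms,'' arXiv:1806.00202, 2018.
\bibitem{sem} B. Zaman, L. M. Lopez Ramos, and B. Beferull-Lozano, ``Dynamic regret analysis for online tracking of time-varying structural equation model topologies,'' arXiv:2003.08145, 2020.
\bibitem{missing} B. Zaman, L. M. Lopez-Ramos, and B. Beferull-Lozano, ``Online joint topology identification and signal estimation from streams with missing data,'' arXiv:2012.05957, 2020.
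\bibitem{clw} N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, ``Worst-case quadratic loss bounds for a generalization of the Widrow--Hoff rule,'' in \emph{Proc. COLT}, 1993.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, 2007.
\bibitem{needell} D. Needell, N. Srebro, and R. Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' \emph{Math. Program.}, vol.~155, 2016.
\bibitem{sakaue} S. Sakaue, ``Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization,'' arXiv:2611.27572, 2026.
\bibitem{mokhtari} A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, ``Online optimization in dynamic environments: Improved regret rates for strongly convex problems,'' in \emph{Proc. IEEE CDC}, 2016.
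\bibitem{ajalloeian} A. Ajalloeian, A. Simonetto, and E. Dall'Anese, ``Inexact online proximal-gradient method for time-varying convex optimization,'' arXiv:1910.02018, 2019.
\bibitem{sethares} W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and R. R. Bitmead, ``Parameter drift in LMS adaptive filters,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~34, 1986.
\bibitem{orabona} F. Orabona and D. P\'al, ``Scale-free online learning,'' arXiv:1601.01974, 2016.
\bibitem{shalev} S. Shalev-Shwartz, ``Online learning and online convex optimization,'' \emph{Found. Trends Mach. Learn.}, vol.~4, no.~2, 2011.
\end{thebibliography}

\appendices
\section*{Supplementary Material}

\section{Analysis of a Single Update}\label{ap:lemma}

\begin{lemma}\label{lem}
Let $f$ be a quadratic with $\nabla f(\ba)=\bH\ba-\br$ and $\bm0\preceq\bH\preceq L\bI$, and let $h=f+\Omega$. Write $\ba^+$ for the result of applying~\eqref{eq:update} to $\ba$, with loss $f$ and step size $\alpha>0$.

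(i) For all $\ba$ and $\bu$,
\begin{multline*}
f(\ba)+\Omega(\ba^+)-h(\bu)\le\frac{\norm{\ba-\bu}^2-\norm{\ba^+-\bu}^2}{2\alpha}\\
+\frac\alpha2\norm{\nabla f(\ba)}^2-\frac12\norm{\ba-\bu}_{\bH}^2 .
\end{multline*}

(ii) If $\bH\succeq\beta\bI\succ\bm0$ and $\alpha\le2/(L+\beta)$, then for all $\ba$ and $\bu$,
\begin{align*}
\norm{\ba^+-\bu^+}&\le(1-\alpha\beta)\norm{\ba-\bu},\\
\norm{\ba^+}&\le(1-\alpha\beta)\norm{\ba}+\alpha\norm{\br}.
\end{align*}

(iii) If $\bH\succeq\beta\bI\succ\bm0$, the minimizer $\bu$ of $h$ satisfies $\bu^+=\bu$ and $\norm{\bu}\le\norm{\br}/\beta$.
\end{lemma}

\begin{IEEEproof}
Let $\bz=\ba-\alpha\nabla f(\ba)=(\bI-\alpha\bH)\ba+\alpha\br$. The optimality condition for~\eqref{eq:update} is $\bz-\ba^+\in\alpha\,\partial\Omega(\ba^+)$, that is,
\begin{equation}\label{eq:vi}
\alpha[\Omega(\ba^+)-\Omega(\bm x)]\le(\bz-\ba^+)^\top(\ba^+-\bm x)\quad\text{for all }\bm x .
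\end{equation}

(i) For $\bm x=\bu$, the right-hand side of~\eqref{eq:vi} is at most $\frac12\norm{\bz-\bu}^2-\frac12\norm{\ba^+-\bu}^2$. Expand $\norm{\bz-\bu}^2=\norm{\ba-\bu-\alpha\nabla f(\ba)}^2$ and substitute Taylor's formula
\[
\nabla f(\ba)^\top(\ba-\bu)=f(\ba)-f(\bu)+\tfrac12\norm{\ba-\bu}_{\bH}^2 .
\]

(ii) Adding~\eqref{eq:vi} with $\bm x=\bu^+$ to its counterpart with $\ba$ and $\bu$ exchanged gives
\[
\norm{\ba^+-\bu^+}^2\le(\ba-\bu)^\top(\bI-\alpha\bH)(\ba^+-\bu^+).
\]
Taking $\bm x=\bm0$ instead gives $\norm{\ba^+}^2\le\bz^\top\ba^+$. Both claims follow from the Cauchy--Schwarz inequality and $\norm{\bI-\alpha\bH}\le\max\{1-\alpha\beta,\alpha L-1\}=1-\alpha\beta$.

(iii) The condition $-\nabla f(\bu)\in\partial\Omega(\bu)$ says that $\bu^+=\bu$ for every $\alpha$. Now apply the second inequality of (ii) with a small $\alpha$.
\end{IEEEproof}

For TIRSO, part (ii) and~\eqref{eq:basic} show that, whenever $\alpha_t\le2/(L+\beta)$,
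\begin{equation}\label{eq:ball}
\norm{\ba_{t+1}}-D\le(1-\alpha_t\beta)(\norm{\ba_t}-D).
\end{equation}
If every step size obeys this bound, then $\ba_P=\bm0$ implies
\begin{equation}\label{eq:bounded}
\norm{\ba_t}\le D\quad\text{and}\quad\norm{\nabla f_t(\ba_t)}\le G\quad\text{for all }t .
\end{equation}

\section{Proof of Theorem~\ref{th:equiv}}\label{ap:equiv}
Summing the geometric weights gives
\[
d_T(\ba):=C_T(\ba)-\tilde C_T(\ba)=\sum_{\tau=P}^{T-1}\frac{\gamma^{T-\tau}}{T-P}\Big(\ell_\tau(\ba)-\frac{\sigma_0^2}2\norm{\ba}^2\Big).
\]
By A1, this is a quadratic whose coefficients are $\mathcal O(1/T)$. It tends to zero uniformly on bounded sets, which proves part 1.

Suppose A2 holds. The quadratic part of $\tilde C_T$ has Hessian at least $\beta\bI$, so that of $C_T$ has Hessian at least $\beta\bI/2$ for large $T$. By Lemma~\ref{lem}(iii), both minimizers then have norm at most $2D$. This gives part 2. Part 3 follows from strong convexity:
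\begin{align*}
\tfrac\beta2\norm{\ba^*[T]-\tilde\ba^*[T]}^2&\le\tilde C_T(\ba^*[T])-\tilde C_T(\tilde\ba^*[T])\\
&\le d_T(\tilde\ba^*[T])-d_T(\ba^*[T])\to0 .
\end{align*}

It remains to prove part 2 for $\sigma_0=0$ under A1 alone. Here $d_T\ge0$ and $\tilde C_T(\bm0)\le B_y/2$, so it suffices to show that $d_T\to0$ uniformly on the set $\{\tilde C_T\le B_y/2\}$. Put $\bV_T=\sum_{\tau=P}^{T-1}\bg_\tau\bg_\tau^\top$. Each $\ell_\tau$ has weight at least $\mu/(T-P)$ in $\tilde C_T$, and $(\bg_\tau^\top\ba)^2\le4\ell_\tau(\ba)+2B_y$. Hence $\norm{\ba}_{\bV_T}^2=\mathcal O(T)$ on that set. By the Cauchy--Schwarz inequality, $\ell_\tau(\ba)\le B_y+(\bg_\tau^\top\bV_T^\dagger\bg_\tau)\norm{\ba}_{\bV_T}^2$ for $\tau<T$. Therefore $d_T=\mathcal O(1/T+\eta_T)$ there, where
\[
\eta_T=\textstyle\sum_{\tau=P}^{T-1}\gamma^{T-\tau}\bg_\tau^\top\bV_T^\dagger\bg_\tau .
\]
The range of $\bV_T$ is eventually constant, after which $\bV_T^\dagger$ decreases to a limit $\bQ\succeq\bm0$. Since
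\[
\textstyle\sum_{\tau=P}^{T-1}\bg_\tau^\top\bQ\bg_\tau\le\mathrm{tr}(\bV_T^\dagger\bV_T)\le NP
\]
for all large $T$, we have $\bg_\tau^\top\bQ\bg_\tau\to0$. As $\bV_T^\dagger\to\bQ$ and the $\bg_\tau$ are bounded, $\eta_T\to0$.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
Let $\bu$ be the hindsight solution. The average of $\bH_P,\ldots,\bH_{T-1}$ is at least $\beta\bI$ for TIRSO, and at least $\frac{T-1-P}{T-P}\beta\bI\succeq\frac\beta2\bI$ for TISO. Lemma~\ref{lem}(iii) and~\eqref{eq:basic} thus give
\[
\norm{\bu}\le2D,\qquad\norm{\nabla f_t(\bu)}\le3LD .
\]
Because $\ba_P=\bm0$, $\ba_{t+1}\in\{\ba_t^+,\bm0\}$, and $\Omega\ge0$,
\begin{equation}\label{eq:shift}
R_s[T]\le\sum_{t=P}^T\rho_t,\qquad\rho_t:=f_t(\ba_t)+\Omega(\ba_t^+)-h_t(\bu).
\end{equation}
The identity $\nabla f_t(\ba_t)=\bH_t(\ba_t-\bu)+\nabla f_t(\bu)$ yields
\[
\tfrac12\norm{\nabla f_t(\ba_t)}^2\le L\norm{\ba_t-\bu}_{\bH_t}^2+9L^2D^2 .
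\]
Whenever $\alpha_t\le1/(2L)$, the last term in Lemma~\ref{lem}(i) absorbs the first term on the right, leaving
\begin{equation}\label{eq:key}
\rho_t\le\frac{\norm{\ba_t-\bu}^2-\norm{\ba_t^+-\bu}^2}{2\alpha_t}+9L^2D^2\alpha_t .
\end{equation}

Call a window \emph{regular} if its step size is at most $1/(2L)$ and its first iterate has norm at most $2D$. All but finitely many windows are regular: $\alpha_t\to0$, TISO starts each window at $\bm0$, and for TIRSO~\eqref{eq:ball} and $\sum_t\alpha_t=\infty$ give $\limsup_t\norm{\ba_t}\le D$. Since $h_t\ge0$, the irregular windows contribute to~\eqref{eq:shift} at most the sum $K$ of $f_t(\ba_t)+\Omega(\ba_t^+)$ over those windows, which does not depend on $T$. If every step size is at most $1/(2L)$, then every window is regular (by~\eqref{eq:bounded} for TIRSO), and $K=0$.

On a regular window with first index $s_m\le T$, the fractions in~\eqref{eq:key} telescope to at most $(4D)^2/(2\alpha_{s_m})$. By~\eqref{eq:steps},
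\[
R_s[T]\le K+\frac{8LD^2}{c_1}\sum_{m:\,s_m\le T}\sqrt{s_m}+9c_2LD^2\sum_{t=P}^T\frac1{\sqrt t}.
\]
The last sum is at most $2\sqrt T$. The first is at most $\sqrt{2T}/(1-2^{-1/2})<5\sqrt T$, because the windows double in length. This proves~\eqref{eq:main}.

\section{Proof of Theorem~\ref{th:log}}\label{ap:log}
The hindsight solution satisfies $\norm{\bu}\le D$ by Lemma~\ref{lem}(iii). Both step size rules obey $\alpha_t\le1/(\beta t)$ and $1/\alpha_{t+1}-\beta\le1/\alpha_t$. Since $\bH_t\succeq\beta\bI$, summing Lemma~\ref{lem}(i) and using~\eqref{eq:shift} gives
\begin{equation}\label{eq:tele}
R_s[T]\le\Big(\frac1{\alpha_P}-\beta\Big)\frac{D^2}2+\frac12\sum_{t=P}^T\alpha_t\norm{\nabla f_t(\ba_t)}^2 .
\end{equation}
With the cap, the gradients have norm at most $G$ by~\eqref{eq:bounded}. The function $\alpha\mapsto D^2/\alpha+\alpha G^2$ increases for $\alpha\ge1/(L+\beta)$, so every $\alpha_t$ in the resulting bound, including $\alpha_P$, may be raised to $1/(\beta t)$. Then $\sum_{t=P}^T1/t\le\log(T-P+1)+1$ yields~\eqref{eq:log}.

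Without the cap, \eqref{eq:ball} shows that $(t-1)(\norm{\ba_t}-D)$ is eventually nonincreasing. Hence $\norm{\nabla f_t(\ba_t)}\le G+\mathcal O(1/t)$, and~\eqref{eq:tele} gives the second claim.

\section{Proof of Theorem~\ref{th:dyn}}\label{ap:dyn}
Put $e_t=\norm{\ba_t-\ba_t^\circ}$. By Lemma~\ref{lem}(ii) and (iii), the $t$-th update is a contraction that fixes $\ba_t^\circ$, so
\[
e_{t+1}\le(1-\alpha\beta)e_t+\norm{\ba_{t+1}^\circ-\ba_t^\circ}.
\]
Iterating this inequality gives the steady-state bound. Summing it over $P\le t<T$ gives $\alpha\beta\sum_{t=P}^Te_t\le\norm{\ba_P^\circ}+W[T]$. Finally, by convexity and~\eqref{eq:bounded},
\begin{align*}
h_t(\ba_t)-h_t(\ba_t^\circ)&\le\nabla f_t(\ba_t)^\top(\ba_t-\ba_t^\circ)+\Omega(\ba_t-\ba_t^\circ)\\
&\le(G+\lambda\sqrt N)\,e_t ,
\end{align*}
and summing over $t$ proves the regret bound.

\end{document}
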